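\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\def\alg{{\texttt{MFPO}}}
\allowdisplaybreaks[4]

\begin{document}

\title{A Short Proof of the Interaction and Communication Efficiency of
Momentum-Based Federated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum-assisted Federated Policy Optimization (\alg{}), due to Yue, Hua,
Chen, and Ren, lets $N$ agents reach an $\epsilon$-stationary policy with
$\tilde{\mathcal O}(HN^{-1}\epsilon^{-3/2})$ interactions each and
$\tilde{\mathcal O}(\epsilon^{-1})$ communication rounds, where $H$ is the
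horizon. The known proof, however, needs six lemmas and two coupled error
recursions. In this paper, we give a short proof for the same algorithm,
assumptions, and parameter schedule. It rests on one linear identity, which
bounds both the disagreement among agents and the error of their average
direction by a single number, the total sampling noise. The proof also covers
the jump of the local policies at synchronization, which the original argument
leaves out, and it removes the logarithmic factors from both complexities.
\end{abstract}

\section{Introduction}

In \emph{Federated Reinforcement Learning} (FRL), several agents train one
policy while keeping their trajectories private. Its two main costs are
interaction with the environment and communication with the server. Yue et
al.~\cite{yue} designed \alg{} to keep both small. Their main theorem gives an
interaction cost per agent that falls as $1/N$, together with
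$\tilde{\mathcal O}(\epsilon^{-1})$ rounds, along a whole curve of batch sizes
and numbers of local steps.

The proof in~\cite{yue}, the only one we know, is laborious. It bounds the
error of the average direction and the disagreement among local directions by
two separate variance calculations. The second calculation works one step at a
time. It leads to an expanding recursion with a memory term, which must be
unrolled into nested sums, absorbed under a side condition on the momentum, and
then balanced against the first recursion in a potential function.

\textbf{Contributions.} We show that the second calculation and its recursion
are unnecessary. Once each agent's true gradient is subtracted from its
direction, the remainder obeys an exact linear recursion driven by orthogonal
noise (Lemma~\ref{lem:recursion}). The true gradients telescope, so the
disagreement in a round is bounded at once by the noise of that round and two
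endpoint terms (Lemma~\ref{lem:drift}). Averaging the same identity over the
agents bounds the error of the average direction (Lemma~\ref{lem:error}). The
usual descent inequality then finishes the proof. We recover the main theorem
of~\cite{yue} without logarithmic factors, and its underlying finite-time bound
for all parameter values with no constant increased. No lemma of~\cite{yue} is
used. Our only inputs are the standard regularity estimates for policy
gradients~\cite{xu}, which~\cite{yue} also imports.

\section{Related Work}

The direction used by \alg{} is the \texttt{STORM} estimator of Cutkosky and
Orabona~\cite{storm}, which Huang et al.~\cite{huang} carried over to policy
gradients by importance sampling. Khanduri et al.~\cite{stem} introduce the
federated version, \texttt{STEM}, for supervised learning. The schedule of
\alg{} and its tradeoff between batch size and local steps go back to that
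work, and Wu et al.~\cite{fafed} develop an adaptive variant. Cheng et
al.~\cite{cheng} and, in FRL, Wang et al.~\cite{wang} obtain the same
complexity orders without logarithms, even for heterogeneous agents. Their
algorithms anchor each local correction at an earlier global model and use
other stepsizes, so their theorems do not cover \alg{}.

Several ingredients of our proof are known. The single-agent error recursion
and its weighting by inverse stepsizes come from~\cite{storm}. Following the
averaged iterate is standard for local SGD~\cite{stich}, and Khaled et
al.~\cite{khaled} bound its drift on identical data by the sampling noise. Xin
et al.~\cite{xin} analyze decentralized \texttt{STORM} by summing each error
over the horizon before combining them. More recently, for a different
algorithm, Dahan et al.~\cite[Lemma E.1]{dahan} split a worker's momentum error
into noise that has already been averaged and noise from the current round.
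This is the closest precedent for Lemma~\ref{lem:drift}. What we add is the
reduction of all errors of \alg{}, including the synchronization jump, to one
self-bounding noise total.

\section{Federated Reinforcement Learning}

Consider a Markov decision process with horizon $H$, rewards
$r(s,a)\in[0,r_{\max}]$, and discount factor $\gamma\in(0,1)$. A policy
$\pi_\theta$, $\theta\in\mathbb R^d$, induces a density $p(\tau|\theta)$ on
trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. Each of $N$ agents samples from an
independent copy of this process, and together they minimize
\begin{align*}
J(\theta)\doteq-\E_{\tau\sim p(\cdot|\theta)}
\Big[\sum\nolimits_{h=1}^H\gamma^{h-1}r(s_h,a_h)\Big].
\end{align*}
Let $g(\theta;\tau)$ be the \texttt{REINFORCE}~\cite{williams} or
\texttt{GPOMDP}~\cite{baxter} estimator of $\nabla J(\theta)$ with baseline
$b$, and let $w(\theta,\theta';\tau)\doteq p(\tau|\theta')/p(\tau|\theta)$.
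Since $g$ is unbiased, a change of measure gives, for all $\theta,\theta'$,
\begin{align}
\E_{\tau\sim p(\cdot|\theta)}\big[w(\theta,\theta';\tau)g(\theta';\tau)\big]
=\nabla J(\theta').\label{eq:unbiased}
\end{align}

\section{MFPO: Momentum-Based Federated Policy Optimization}

We recall the algorithm of~\cite{yue}. It runs for $T=MK$ steps, grouped into
$M$ communication rounds of $K$ steps. At step $t$, agent $i$ holds a parameter
$\theta_{t,i}$ and computes a direction $u_{t,i}$. A bar denotes the average
over agents. All agents start at $\bar\theta_1$, and $u_{1,i}$ is the mean of
$g(\bar\theta_1;\tau)$ over $\tilde D$ independent trajectories.

\textbf{\emph{1) Local phase:}} For $t\ge2$, agent $i$ draws $D$ fresh
trajectories $\tau_j\sim p(\cdot|\theta_{t,i})$ and sets
\begin{align}
u_{t,i}={}&\nu_tu^+_{t-1,i}+\frac1D\sum_{j=1}^D\big[g(\theta_{t,i};\tau_j)
\nonumber\\
&-\nu_t\,w(\theta_{t,i},\theta_{t-1,i};\tau_j)\,
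g(\theta_{t-1,i};\tau_j)\big].\label{eq:direction}
\end{align}
Here $\nu_t$ is the momentum parameter and $u^+_{t-1,i}$ is the direction kept
from the previous step. If $K$ does not divide $t\ge1$, the agent moves with
stepsize $\alpha_t$:
\begin{align}
u^+_{t,i}=u_{t,i},\qquad
\theta_{t+1,i}=\theta_{t,i}-\alpha_tu_{t,i}.\label{eq:local}
\end{align}

\textbf{\emph{2) Global phase:}} If $K$ divides $t$, the server sets
\begin{align}
u^+_{t,i}=\bar u_t,\qquad
\theta_{t+1,i}=\bar\theta_t-\alpha_t\bar u_t.\label{eq:global}
\end{align}
In both cases $\bar u^+_t=\bar u_t$ and
$\bar\theta_{t+1}=\bar\theta_t-\alpha_t\bar u_t$.

\section{Theoretical Analysis}

After fixing notation and assumptions, we state the complexity theorem and then
prove the finite-time bound behind it.

\subsection{Notations and Assumptions}

For a tuple $X=(X_1,\dots,X_N)$ of random vectors, put
\begin{align*}
X^\perp_i\doteq X_i-\bar X,\qquad
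|X|^2\doteq\frac1N\sum\nolimits_{i=1}^N\E\|X_i\|^2.
\end{align*}
A single vector is treated as a constant tuple. Then $|\cdot|$ is a Hilbert
norm, and
\begin{align}
|X|^2=|\bar X|^2+|X^\perp|^2.\label{eq:pyth}
\end{align}
We write $\theta_t$, $u_t$, $u_t^+$, and $f_t$ for the tuples at step $t$,
where $f_{t,i}\doteq\nabla J(\theta_{t,i})$, and we set $u_0^+=f_0=0$. With
$t_q\doteq qK$, round $q$ is $I_q\doteq\{t_{q-1}+1,\dots,t_q\}$. Unmarked sums
run over $1\le t\le T$ or $1\le q\le M$. Let
$\Delta\doteq J(\bar\theta_1)-\inf J$.

\begin{definition}
A random $\hat\theta$ is an $\epsilon$-first-order stationary point
($\epsilon$-FOSP) if $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$.
\end{definition}

We take $\hat\theta$ uniformly from $\bar\theta_1,\dots,\bar\theta_T$. This is
the sense in which~\cite{yue} establishes stationarity, and the next two
assumptions are also those of~\cite{yue}.

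\begin{assumption}\label{as:policy}
For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le\beta_1$ and
$\|\nabla^2\log\pi_\theta(a|s)\|\le\beta_2$.
\end{assumption}

\begin{assumption}\label{as:variance}
For some $\sigma_g,\sigma_w>0$, all $\theta,\theta'$, and
$\tau\sim p(\cdot|\theta)$, we have
$\E\|g(\theta;\tau)-\nabla J(\theta)\|^2\le\sigma_g^2$ and
$\Var(w(\theta,\theta';\tau))\le\sigma_w^2$.
\end{assumption}

Under these assumptions, Xu et al.~\cite[Proposition 5.2 and Lemma 6.1]{xu}
show that $\nabla J$ is $L_J$-Lipschitz, that $g(\cdot;\tau)$ is
$L_g$-Lipschitz with norm at most $G_g$, and
that\footnote{Their Lemma 6.1 is phrased for two iterates but holds for any
pair. The map $\theta'\mapsto\E[w^2]=1+\Var(w)$ has its minimum $1$ at
$\theta'=\theta$. Its Hessian is
$\E[w^2(4\nabla\ell\,\nabla\ell^{\mathsf T}+2\nabla^2\ell)]$ with
$\ell=\log p(\tau|\theta')$, which has norm at most $2c_w$.}
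$\Var(w(\theta,\theta';\tau))\le c_w\|\theta-\theta'\|^2$, where
\begin{gather*}
L_J=\frac{Hr_{\max}(H\beta_1^2+\beta_2)}{1-\gamma},\quad
L_g=\frac{H\beta_2(r_{\max}+|b|)}{1-\gamma},\\
G_g=\frac{H\beta_1(r_{\max}+|b|)}{1-\gamma},\quad
c_w=H(2H\beta_1^2+\beta_2)(\sigma_w^2+1).
\end{gather*}
Let $L\doteq\max\{L_J,(2L_g^2+2G_g^2c_w)^{1/2}\}$, the constant called
$\tilde L$ in~\cite{yue}. Adding and subtracting $g(\theta';\tau)$ and using
$\E w=1$, we get for $\tau\sim p(\cdot|\theta)$
\begin{align}
\E\|g(\theta;\tau)-w(\theta,\theta';\tau)g(\theta';\tau)\|^2
\le L^2\|\theta-\theta'\|^2.\label{eq:mss}
\end{align}
Since $\nabla J$ is $L$-Lipschitz, \eqref{eq:pyth} applied to
$f_t-\nabla J(\bar\theta_t)$ gives
\begin{align}
|\bar f_t-\nabla J(\bar\theta_t)|^2+|f_t^\perp|^2
\le L^2|\theta_t^\perp|^2.\label{eq:smooth}
\end{align}

\subsection{Main Results}

We keep the schedule of~\cite{yue}:
\begin{align}
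\alpha_t=\frac{c_\alpha}{(c_t+\sigma_g^2t)^{1/3}},\qquad
\nu_{t+1}=1-c_\nu\alpha_t^2,\label{eq:schedule}
\end{align}
where, with $B\doteq DN$ and $T_0\doteq(16K)^3B^2$,
\begin{gather*}
c_\alpha\doteq\frac{(B\sigma_g)^{2/3}}{L},\qquad
c_\nu\doteq\frac{64L^2}{B}+\frac{L^2}{24KB^2},\\
c_t\doteq\max\Big\{\frac{c_\nu^3c_\alpha^3}{(16KL)^3},\
\sigma_g^2(T_0-t),\ 2\sigma_g^2\Big\}.
\end{gather*}
Assumptions~\ref{as:policy} and~\ref{as:variance} and this schedule are in
force from now on.

\begin{theorem}\label{thm:main}
Fix $\lambda\in[0,1]$, and let $K=\Theta((T/N^2)^{\lambda/3})$,
$D=\Theta((T/N^2)^{(1-\lambda)/2})$, and $\tilde D=DK$. Then
$\E\|\nabla J(\hat\theta)\|^2=\mathcal O(1/M)$, and each agent takes
$\mathcal O(HM^{3/2}/N)$ actions. Hence \alg{} reaches an $\epsilon$-FOSP with
$\mathcal O(\epsilon^{-1})$ communication rounds and
$\mathcal O(HN^{-1}\epsilon^{-3/2})$ interactions per agent.
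\end{theorem}

\begin{proof}
The hypotheses give $K^3D^2N^2=\Theta(T)$. Thus $T/T_0=\Theta(1)$,
$KDN=\Theta(M^{1/2})$, and $DNT=\Theta(M^{3/2})$. In the bound
\eqref{eq:bound} of Theorem~\ref{thm:bound} below, the first factor is
therefore $\mathcal O(1/M)$ and the second is
$\mathcal O(L\Delta+\sigma_g^2)$. Each agent takes
$H(\tilde D+(T-1)D)\le2HDT=\mathcal O(HM^{3/2}/N)$ actions. Now take
$M=\lceil C/\epsilon\rceil$ with $C$ a large enough multiple of
$L\Delta+\sigma_g^2$.
\end{proof}

\noindent\textbf{\emph{Remarks.}} This is \cite[Theorem 1]{yue} with
$\mathcal O$ in place of $\tilde{\mathcal O}$. The orders of $K$ and $D$ are
written there with $\mathcal O$, but are substituted into the finite-time bound
as exact orders, so we write $\Theta$. In both statements, $K,D\ge1$ forces
$M=\Omega(N^2)$, so the linear speedup refers to
$N=\mathcal O(\epsilon^{-1/2})$. For every such $M$, the hypotheses are met by
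$K=\lceil x^{\lambda/3}\rceil$ and $D=\lceil x^{(1-\lambda)/2}\rceil$ with
$x=(M/N^2)^{3/(3-\lambda)}$.

\subsection{Detailed Proofs}

Put $\eta_t\doteq L\alpha_t$. For $t\ge0$, the schedule \eqref{eq:schedule}
reads
\begin{align}
\eta_t^3=\frac{B^2}{\max\{T_0,\,t+c\}},\qquad
1-\nu_{t+1}=\frac{\kappa\eta_t^2}{B},\label{eq:eta}
\end{align}
where $\kappa=64+1/(24KB)\in[64,65]$ and
$c=\max\{2,\kappa^3/(2^{12}K^3B)\}\le68\le T_0$. So $\eta_t$ is nonincreasing
from $\eta_0=1/(16K)$, and $\nu_t\in[0,1]$. Since
$x-y\le(x^3-y^3)/x^2$ for $x\ge y>0$,
\begin{align}
\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{\eta_t^2}{B^2}
\le\frac{\eta_t}{B}.\label{eq:slow}
\end{align}

We start with the identity on which the proof rests.

\begin{lemma}\label{lem:recursion}
For $t\ge1$,
\begin{align}
u_t-f_t=\nu_t(u^+_{t-1}-f_{t-1})+\xi_t,\label{eq:identity}
\end{align}
where $\E\langle\xi_{t,i},\xi_{t',i'}\rangle=0$ whenever $(t,i)\ne(t',i')$.
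Moreover, $|\xi_1|^2\le\sigma_g^2/\tilde D$ and
\begin{align}
D|\xi_{t+1}|^2\le2(1-\nu_{t+1})^2\sigma_g^2
+2L^2|\theta_{t+1}-\theta_t|^2.\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
Define $\xi_t$ by \eqref{eq:identity}, and condition on all trajectories drawn
before step $t$. By \eqref{eq:unbiased}, $\xi_{t,i}$ is the minibatch average
in \eqref{eq:direction}, or the initial one if $t=1$, minus its conditional
mean. These vectors are centered given the past and conditionally independent
across agents, which gives orthogonality. The bound on $\xi_1$ follows from
Assumption~\ref{as:variance}. Each summand in \eqref{eq:direction} has the form
$(1-\nu_t)g+\nu_t(g-wg')$. By Assumption~\ref{as:variance} and \eqref{eq:mss},
its conditional variance is at most
$2(1-\nu_t)^2\sigma_g^2+2L^2\|\theta_{t,i}-\theta_{t-1,i}\|^2$. Averaging $D$
independent copies gives \eqref{eq:noise}.
\end{proof}

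By induction on $t$, all second moments are finite. We measure the disagreement
in round $q$ by
\begin{align*}
\rho_q\doteq\sum\nolimits_{t\in I_q}\eta_t|u_t^\perp|,\qquad\rho_0\doteq0,
\end{align*}
and define the total noise and the total disagreement as
\begin{align*}
V\doteq\sum_t\frac{|\xi_t|^2}{\eta_{t-1}},\qquad
R\doteq\sum_q\frac{\rho_q^2}{\eta_{t_q}}.
\end{align*}
The agents begin each round at a common point, so \eqref{eq:local} gives
\begin{align}
L|\theta_t^\perp|\le\rho_q\qquad(t\in I_q).\label{eq:path}
\end{align}
Next, we take the $\perp$ part of \eqref{eq:identity}.

\begin{lemma}\label{lem:drift}
$R\le V/55$.
\end{lemma}

\begin{proof}
Let $t\in I_q$ and $m=t_{q-1}$. No averaging occurs strictly between steps $m$
and $t$, and $(u_m^+)^\perp=0$. Iterating \eqref{eq:identity} therefore gives
\begin{align*}
u_t^\perp=f_t^\perp-\nu_{m,t}f_m^\perp
+\Big(\sum\nolimits_{k=m+1}^t\nu_{k,t}\,\xi_k\Big)^{\!\perp},
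\end{align*}
where $\nu_{k,t}\doteq\prod_{l=k+1}^t\nu_l\in[0,1]$. By \eqref{eq:smooth} and
\eqref{eq:path}, the first two terms have norms at most $\rho_q$ and
$\rho_{q-1}$. By \eqref{eq:pyth} and orthogonality, the third has norm at most
$v_q\doteq(\sum_{k\in I_q}|\xi_k|^2)^{1/2}$. As
$\sum_{t\in I_q}\eta_t\le1/16$, we obtain
\begin{align}
16\rho_q\le\rho_q+\rho_{q-1}+v_q.\label{eq:round}
\end{align}
Hence $225\rho_q^2\le2\rho_{q-1}^2+2v_q^2$. By \eqref{eq:slow}, $1/\eta_t$
grows by at most $1/16$ in a round, so
$1/\eta_{t_q}\le2/\eta_{t_{q-1}}\le2/\eta_{k-1}$ for $k\in I_q$. Dividing by
$\eta_{t_q}$ and summing over $q$ gives $225R\le4R+4V$.
\end{proof}

We now take the average of \eqref{eq:identity}, and then bound $V$ in terms of
itself. Define
\begin{gather*}
\mathcal E\doteq\sum_t\eta_t|\bar u_t-\nabla J(\bar\theta_t)|^2,\qquad
U\doteq\sum_t\eta_t|\bar u_t|^2,\\
S\doteq\sigma_g^2\big(16DK/\tilde D+130^2\ln(1+T/T_0)\big).
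\end{gather*}

\begin{lemma}\label{lem:error}
$40\,\mathcal E\le DV\le\frac54(S+2U)$.
\end{lemma}

\begin{proof}
Let $\varepsilon_t\doteq\bar u_t-\bar f_t$ and $\varepsilon_0\doteq0$.
Averaging \eqref{eq:identity} gives
$\varepsilon_t=\nu_t\varepsilon_{t-1}+\bar\xi_t$. By orthogonality,
$|\varepsilon_t|^2=\nu_t^2|\varepsilon_{t-1}|^2+|\xi_t|^2/N$. Divide by
$\eta_{t-1}$, sum over $t$, and use $\nu_t^2\le\nu_t$, \eqref{eq:eta}, and
\eqref{eq:slow}:
\begin{align*}
\frac VN\ge\sum_t\Big(\frac1{\eta_{t-1}}-\frac{\nu_{t+1}}{\eta_t}\Big)
|\varepsilon_t|^2\ge\frac{63}{DN}\sum_t\eta_t|\varepsilon_t|^2.
\end{align*}
For $t\in I_q$, \eqref{eq:smooth} and \eqref{eq:path} give
$|\bar u_t-\nabla J(\bar\theta_t)|\le|\varepsilon_t|+\rho_q$. With
$(x+y)^2\le\frac32x^2+3y^2$ and Lemma~\ref{lem:drift}, this proves the first
inequality:
\begin{align*}
\mathcal E\le\frac{DV}{42}+\frac3{16}\sum_q\rho_q^2
\le\frac{DV}{42}+\frac{3R}{256}\le\frac{DV}{40}.
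\end{align*}

For the second, note that $\theta_{t+1}^\perp-\theta_t^\perp$ equals
$-\alpha_tu_t^\perp$ at a local step and $-\theta_t^\perp$ at the
synchronization step $t=t_q$. Since
$\sum_{t\in I_q}\eta_t^2|u_t^\perp|^2\le\rho_q^2$, \eqref{eq:pyth} and
\eqref{eq:path} give
\begin{align}
\sum_t\frac{L^2|\theta_{t+1}-\theta_t|^2}{\eta_t}
\le U+\sum_q\frac{\rho_q^2+L^2|\theta_{t_q}^\perp|^2}{\eta_{t_q}}
\le U+2R.\label{eq:motion}
\end{align}
Also, $D|\xi_1|^2/\eta_0\le16DK\sigma_g^2/\tilde D$, and by \eqref{eq:eta},
\begin{align*}
\sum_t\frac{2(1-\nu_{t+1})^2}{\eta_t}\le\sum_t\frac{4\cdot65^2}{T_0+t}
\le130^2\ln\Big(1+\frac T{T_0}\Big).
\end{align*}
Dividing \eqref{eq:noise} by $\eta_t$ and summing thus gives
$DV\le S+2U+4R$. By Lemma~\ref{lem:drift}, $4R\le DV/5$, and the claim follows.
\end{proof}

The finite-time bound now follows from the descent inequality.

\begin{theorem}\label{thm:bound}
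For all positive integers $N,K,D,\tilde D,M$ and $T=MK$,
\begin{align}
&\frac1T\sum_t\E\|\nabla J(\bar\theta_t)\|^2
\le\Big(\frac{16K}{T}+\frac1{(DNT)^{2/3}}\Big)\nonumber\\
&\qquad\cdot\Big(2L\Delta+\frac{DK\sigma_g^2}{2\tilde D}
+529\,\sigma_g^2\ln\Big(1+\frac T{T_0}\Big)\Big).\label{eq:bound}
\end{align}
\end{theorem}

\begin{proof}
Since $J$ is $L$-smooth and
$\bar\theta_{t+1}=\bar\theta_t-\alpha_t\bar u_t$,
\begin{align*}
2L\big(J(\bar\theta_{t+1})-J(\bar\theta_t)\big)
\le-2\eta_t\langle\nabla J(\bar\theta_t),\bar u_t\rangle
+\eta_t^2\|\bar u_t\|^2.
\end{align*}
Apply $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and $\eta_t\le1/16$, take
expectations, and sum over $t$. Lemma~\ref{lem:error} gives
$\mathcal E\le S/32+U/16$, so
\begin{align*}
\eta_T\sum_t|\nabla J(\bar\theta_t)|^2
\le2L\Delta+\mathcal E-\frac{15}{16}U\le2L\Delta+\frac S{32}.
\end{align*}
Finally, $130^2/32<529$, and \eqref{eq:eta} gives
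\begin{align*}
1/\eta_T\le(T_0+T)^{1/3}B^{-2/3}\le16K+T^{1/3}B^{-2/3}.
\end{align*}
Dividing by $\eta_TT$ proves \eqref{eq:bound}.
\end{proof}

\noindent\textbf{\emph{Remarks.}} The bound of \cite[Theorem 2]{yue} is
\eqref{eq:bound} with $529\ln(1+T/T_0)$ replaced by the larger quantity
$2^{11}(1+\ln(1+T))$, so it follows as well. The single inequality
\eqref{eq:round} takes the place of the consensus analysis in
\cite[Lemmas 4 and 6]{yue}.

The proofs of \cite[Lemmas 3 and 4]{yue} treat every displacement
$\theta_{t+1,i}-\theta_{t,i}$ as a local step. By \eqref{eq:global}, a
synchronization adds the jump $\bar\theta_t-\theta_{t,i}$, which enters the
next direction through \eqref{eq:direction}. The term
$L^2|\theta_{t_q}^\perp|^2$ in \eqref{eq:motion} accounts for it.

\section{Conclusion}

This paper derives the interaction and communication complexities of \alg{}
from one linear identity. Its deviation from the mean bounds the disagreement,
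its mean bounds the gradient error, and both bounds are in terms of one noise
total that the descent inequality absorbs. The algorithm is unchanged, so we
refer to~\cite{yue} for experiments. As in that work, all agents face the same
environment. We use this in \eqref{eq:smooth} and make no claim about
heterogeneous environments.

\end{document}
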